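# Blind Beamforming for One-Bit Intelligent Reflecting Surfaces: A Sharp Logarithmic Law for Gradient Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient sampling, recently proposed by Lai, Li, and Shen, configures an intelligent reflecting surface (IRS) from signal-to-noise ratio (SNR) readings alone. It is known to approach stationarity, but this says nothing about the SNR it collects. This work determines its worst-case performance for one-bit phase shifts, exact SNR readings, and long horizons. Let the IRS have $N$ elements, and run the method for $T$ blocks with the learning rate $\eta/\sqrt T$, where $\eta$ and the total channel strength are fixed. Once $T$ exceeds a large fixed power of $2N$, the worst-case fraction of the optimal SNR is $\Theta(1/\min\{N,\ln T\})$. It equals $(8+o(1))/\ln T$ when $\ln N\ll\ln T\ll N$. For the converse, we construct a channel that traps the method under every sufficiently small learning rate schedule. For the matching guarantee, we show that a run with low SNR must amplify perturbations exponentially, and that the sampling noise limits this amplification.

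## I. Introduction

An intelligent reflecting surface (IRS) strengthens a wireless link by shifting the phases of many reflected paths, one for each reflective element (RE). *Blind beamforming* chooses these phase shifts from received power, with no channel state information (CSI). Lai, Li, and Shen [1] let every RE run the gradient bandit algorithm [2] with the SNR as a common reward, and call the method *gradient sampling*. They prove first-order stationarity and observe a small optimality gap in a three-element example. We ask how far their guarantee can be improved, and answer the question for two phase shift choices and exact SNR readings:

- We construct a channel on which the expected SNR never exceeds a $(4+o(1))/\ln(1/\gamma)$ fraction of the optimum, where $\gamma\to0$ bounds the normalized learning rates. The channel needs $O(\ln(1/\gamma))$ REs. The rates may be adaptive and may depend on the channel.
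- We show that the unmodified method with a constant normalized rate $\gamma\le(2N)^{-C}$ attains the fraction $4/(\ln(1/\gamma)+C\ln(N\ln(1/\gamma)))$ on every channel, from block $\gamma^{-3/2}$ up to blocks of order $\gamma^{-2}$.

For the rate $\eta/\sqrt T$ used in [1] and a fixed channel strength, the two bounds meet at $(8+o(1))/\ln T$ when $\ln N\ll\ln T\ll N$. In this range the worst-case SNR deteriorates with the horizon, although the stationarity bound of [1] improves.

With CSI, the one-bit problem can be solved efficiently [3]. Without CSI, the standard approach compares conditional averages of random samples [4], [5]. Ren *et al.* [5] prove a quadratic SNR boost for their conditional sample mean (CSM) method with at least three phase shift choices. With two choices, they show that its approximation ratio is zero, because two mirror-image reflections can cancel. Their remedy in this case uses complex received samples. Our hard channel is a multiscale version of their example.

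For a single decision maker, the gradient bandit algorithm converges to the best arm [6]. Lattimore [7] shows in a diffusion model that amplified sampling noise can nevertheless cause large regret. Noise is also known to repel stochastic iterations from unstable points [8], and Jin *et al.* [9] quantify this by comparing two coupled runs. We borrow that idea, as well as the idea of measuring volume growth in learning dynamics [10]. Escaping saddle points is not enough here, since the poor solutions are strict local maxima. Our key step is a determinant inequality that ties the expansion along a whole run to its final SNR.

The closest work is that of Li, Lai, and Wang [11], who study independent gradient bandits with a general common reward. They give a two-player trap worth $0.9$ of the optimum, and prove global rates under certificates that exclude traps. We allow traps and determine their worst-case cost for the beamforming objective.

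*Notation:* We identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$ and determinant $\wedge$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

## II. System Model

We use the model of [1] with phase shifts $\theta_n\in\{0,\pi\}$ and write $s_n=e^{j\theta_n}\in\{\pm1\}$. Let $h_0\in\mathbb C$ be the direct channel and $h_1,\ldots,h_N\in\mathbb C$ the reflected channels, with the transmit and noise powers absorbed. Then

$$\mathrm{SNR}(\mathbf s)=\Big|h_0+\sum_{n=1}^Nh_ns_n\Big|^2,\qquad R_{\max}=\max_{\mathbf s}\mathrm{SNR}(\mathbf s)\le\rho\triangleq\Big(\sum_{n=0}^N|h_n|\Big)^2 .$$

We call $\rho$ the *channel strength*. The channels are fixed and unknown. In block $t$, the IRS applies $\mathbf s^t$ and observes $\mathrm{SNR}(\mathbf s^t)$. Sums over $n$ run from $1$ to $N$ by default.

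Fix $\eta,\rho>0$. The worst-case ratio of gradient sampling with learning rate $\eta/\sqrt T$ is

$$\mathcal A(N,T)=\inf\ \frac1{TR_{\max}}\sum_{t=1}^T\mathbb E[\mathrm{SNR}(\mathbf s^t)],$$

where the infimum is over all channels with $N$ REs and strength $\rho$.

## III. A Continuous-Time View of Gradient Sampling

### A. Review of Gradient Sampling [1]

The two preference variables of RE $n$ always sum to zero, so we write them as $\pm x_n^t$, with $x_n^1=0$. In block $t$, the signs $s_n^t$ are drawn independently with means $m_n^t=\tanh x_n^t$. The update is

$$x_n^{t+1}=x_n^t+\gamma^tg_n^t,\qquad g_n^t=\tfrac12\big(\mathrm{SNR}(\mathbf s^t)-\bar r^{t-1}\big)(s_n^t-m_n^t).\tag{1}$$

Here $\bar r^{t-1}$ is the average of the earlier readings, $\bar r^0=0$, and $\gamma^t>0$ is chosen before $\mathbf s^t$ is drawn. Rescaling the channel does not change the run if the *normalized rates* $\rho\gamma^t$ are preserved.

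Put $a_n=1-m_n^2$ and $M(\mathbf m)=h_0+\sum_nh_nm_n$. The expected SNR under $\mathbf m$ is

$$R(\mathbf m)=|M(\mathbf m)|^2+\sum_n|h_n|^2a_n,\qquad R_0\triangleq R(\mathbf 0)=\sum_{n=0}^N|h_n|^2 .$$

Let $A_{nk}=\langle h_n,h_k\rangle$ for $n\ne k$, and $A_{nn}=0$. Given the past, $g_n^t$ has mean $a_n^t\Delta_n(\mathbf m^t)$, where

$$\Delta_n(\mathbf m)=\frac12\frac{\partial R}{\partial m_n}=\langle h_n,M(\mathbf m)\rangle-|h_n|^2m_n=\langle h_n,h_0\rangle+(A\mathbf m)_n .$$

To remove the factor $a_n$, set $u_n=U(x_n)$ with $U(x)=\int_0^x\cosh^2$, and write $m_n=f(u_n)$. Direct calculation gives

$$U'=1/a,\quad |U|\le U'\le1+2|U|,\quad |U''|\le2U',\quad f'=(1-f^2)^2,\quad |f''|\le4f'.\tag{2}$$

In particular, $1-f(u)\le1/u$ for $u>0$. The vector $\mathbf G^t=(g_n^t/a_n^t)_n$ has conditional mean $\boldsymbol\Delta(\mathbf m^t)$.

Let block $t$ last $\gamma^t$ units of *clock time* $\tau$, and view $\mathbf u(\tau)$ and $\mathbf m(\tau)$ as right-continuous step functions. The smoothed path is

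$$\bar{\mathbf u}(\tau)=\int_0^\tau\boldsymbol\Delta(\mathbf m(\tau'))\,d\tau'.$$

### B. Two Basic Estimates

**Proposition 1.** *Let $\rho\le4$, $\gamma^t\le\gamma\le1$, $L\ge1$, and $0<\beta\le1$. With probability at least $1-CNL^3\gamma/\beta^2$, we have $\|\mathbf u(\tau)-\bar{\mathbf u}(\tau)\|_\infty\le\beta$ at every time $\tau\le L$ that the clock reaches.*

*Proof:* We have $\|\bar{\mathbf u}\|_\infty\le4L$. Stop the run if $\|\mathbf u\|_\infty>4L+1$. Until then, (2) and Taylor's theorem give

$$u_n^{t+1}-u_n^t=\gamma^tG_n^t+O\big(L(\gamma^t)^2\big),\qquad |G_n^t|\le CL.\tag{3}$$

Thus $u_n-\bar u_n$ is a martingale with second moment at most $CL^3\gamma$, plus an error of at most $CL^2\gamma$. The claim is vacuous if the latter bound exceeds $\beta/2$. Otherwise, Doob's inequality and a union bound keep all the martingales below $\beta/2$ with the stated probability. On that event the run is not stopped. ∎

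The next proposition shows that SNR, once gained, is retained.

**Proposition 2.** *Let $\rho=1$ and $\gamma^t=\gamma\le c$. There is an absolute constant $C_1$ such that, for $t'\le t\le B/\gamma^2$,*

$$\mathbb E[R(\mathbf m^t)]\ge e^{-C_1BR_0}\,\mathbb E[R(\mathbf m^{t'})]-C_1BN\gamma .$$

*Proof:* Condition on the past and let $\mathbf v$ be the next increment of $\mathbf m$. Then $v_n=\gamma a_ng_n+O(\gamma^2a_ng_n^2)$ and $\mathbb E[g_n^2]\le a_n$. The increment of $R$ is exactly $2\langle\boldsymbol\Delta,\mathbf v\rangle+\mathbf v^\top A\mathbf v$. The mean of the first term is at least

$$\sum_na_n^2\big(2\gamma\Delta_n^2-C\gamma^2|\Delta_n|\big)\ge-CN\gamma^3 .$$

For $n\ne k$, $\mathbb E[g_ng_k]$ is a constant times $a_na_k$ times the mean mixed difference of $(\mathrm{SNR}-\bar r)^2$ in $s_n$ and $s_k$. This difference is $O(|h_n||h_k|)$, because $S\mapsto(|S|^2-\bar r)^2$ has a bounded Hessian on the unit disk. Hence

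$$\mathbb E[\mathbf v^\top A\mathbf v]\ge-C\gamma^2\Big(\sum_n|h_n|^2a_n\Big)^2-C\gamma^3\ge-C\gamma^2R_0R(\mathbf m)-C\gamma^3 .$$

Iterating over at most $B/\gamma^2$ blocks proves the claim. ∎

## IV. Proposed Hard Channels

### A. Small Learning Rates

We use mirror-image reflections that are nearly orthogonal to the direct channel. The optimum adds their imaginary parts, whereas gradient sampling aligns their small real parts. To obtain the best constant, we arrange for the REs to commit group by group.

**Theorem 1 (Converse).** *For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ with the following property. For all $\ell\ge C_\varepsilon$, $N\ge C_\varepsilon\ell$, and $\rho>0$, there is a channel with $N$ REs and strength $\rho$ such that*

$$\mathbb E[\mathrm{SNR}(\mathbf s^t)]\le\frac{4+\varepsilon}{\ell}R_{\max}\qquad\text{for all }t\ge1$$

*whenever $\rho\gamma^t\le e^{-\ell}$ for all $t$. The rates may depend on the channel and on the past.*

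*Proof:* We will choose integers $J,b\ge2$ depending only on $\varepsilon$, and then take $\ell$ large. Constants in this proof may depend on $\varepsilon$. Put

$$\alpha^2=\frac{4+\varepsilon/2}{(J+1)\ell},\qquad c_i=\alpha(\sqrt{i+1}-\sqrt i),\qquad N_i=2b^i\lceil\alpha^{-2}\rceil,\qquad i=1,\ldots,J.$$

Let $h_0=\alpha$. Group $i$ has $N_i$ REs with

$$h_n=\frac{c_i\pm j/J}{N_i},$$

half with each sign. This uses $O(\ell)$ REs. The others have $h_n=0$ and are ignored.

Matching $s_n$ to the sign of $\operatorname{Im}h_n$ shows that $R_{\max}\ge1$. The strength lies in $[1,4]$, so by rescaling it suffices to treat $\gamma^t\le e^{-\ell}$. Since $|\operatorname{Re}M|\le\alpha\sqrt{J+1}$ and $\sum_n|h_n|^2\le\alpha^2$,

$$R(\mathbf m)\le(J+2)\alpha^2+(\operatorname{Im}M(\mathbf m))^2.\tag{4}$$

For large $J$, it is therefore enough to show that $|\operatorname{Im}M(\mathbf m^t)|\le\ell^{-3/2}$ for all $t$, with probability $1-o(1/\ell)$.

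We first study the noiseless flow $\dot{\mathbf v}=\boldsymbol\Delta(f(\mathbf v))$ with $\mathbf v(0)=\mathbf 0$. By symmetry, the REs of group $i$ share one value $v_i$, and $M$ equals the real number $X=\alpha+\sum_ic_if(v_i)$. In group $i$ we have $|h_n|^2\le2/(JN_i)^2\le c_i\alpha/(bN_i)$. Hence every $v_i$ increases, $X\ge\alpha$, and

$$(1-1/b)\,c_iX/N_i\le\dot v_i\le c_iX/N_i.\tag{5}$$

It follows that $v_k\ge(b-1)v_i$ for $k<i$, so $X\ge\alpha\max\{1,\sqrt i\,f((b-1)v_i)\}$. Changing variables by (5), we obtain

$$\Lambda\triangleq\sum_n|h_n|^2\int_0^\infty f'(v_n)\,d\tau\le\frac{1+o(1)}{(1-1/b)J^2\alpha^2}\sum_{i=1}^J\int_0^\infty\frac{(\sqrt{i+1}+\sqrt i)\,f'(v)\,dv}{\max\{1,\sqrt i\,f((b-1)v)\}} .$$

As $b\to\infty$, the $i$th integral tends to $1+\sqrt{1+1/i}$ by dominated convergence. These limits sum to $(2+o(1))J$ as $J\to\infty$. Since $2/(4+\varepsilon/2)<1/2$, we can fix $J$ and then $b$ so that $\Lambda\le(1/2-c_0)\ell$ for some $c_0\in(0,1/2)$.

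We next compare the run with this flow up to time $L=\ell^4$. Apply Proposition 1 with $\beta=e^{-(1-c_0)\ell/2}$. Its failure probability is at most $C\ell^{13}e^{-c_0\ell}$. Let $V(\tau)=\max_n|u_n-v_n|/|h_n|$. From $|A_{nk}|\le|h_n||h_k|$, $|h_n|\ge c/\ell$, and $|f''|\le4$, we get

$$V(\tau)\le C\ell\beta+\int_0^\tau\Big(\sum_n|h_n|^2f'(v_n)+V\Big)V\,d\tau' .$$

As long as $V\le1/L$, Grönwall's inequality gives $V\le C\ell\beta e^{\Lambda+1}\le C\ell e^{-c_0\ell/2}$. So $V$ never reaches $1/L$, and $|\operatorname{Im}M|\le1/L$ up to time $L$. If the clock never reaches $L$, we are done.

It remains to handle later blocks. Define $x_*$ by $\tanh x_*=1-\ell^{-3/2}$. By (5), $v_i(L)\ge c\ell^2$. Thus at time $L$ every RE has $1-m_n\le C\ell^{-2}$, and hence $x_n\ge x_*+1$. While all $x_n\ge x_*$, we have $|\operatorname{Im}M|\le\ell^{-3/2}$ and

$$\Delta_n\ge\big((1-1/b)c_i\alpha-\ell^{-3/2}\big)/N_i\ge\ell^{-3}.$$

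Let $\vartheta=e^{\ell/2}$. Since $|g_n|\le4$ and $\mathbb E[g_n^2]\le4a_n$, conditionally on the past,

$$\mathbb E\big[e^{-\vartheta\gamma^tg_n}\big]\le1-\vartheta\gamma^ta_n(\Delta_n-4\vartheta\gamma^t)\le1 .$$

Each $e^{-\vartheta x_n}$ is therefore a supermartingale until some RE falls below $x_*$. By the maximal inequality, this ever happens with probability at most $C\ell e^{-\vartheta}$. ∎

### B. Arbitrary Nonincreasing Learning Rates

A blind method does not know $\rho$. With a factor-$N$ uncertainty in $\rho$, larger rates do not remove the logarithmic loss.

**Corollary 1.** *Let $N$ be sufficiently large and $\rho_0>0$. For every deterministic nonincreasing sequence $\{\gamma^t\}$, some channel with $N$ REs and $\rho\in[\rho_0,N\rho_0]$ has $\mathbb E[\mathrm{SNR}(\mathbf s^t)]\le9R_{\max}/\ln N$ for all $t\le\exp(N^{1/3})$.*

*Proof:* If $\rho_0\gamma^1\le N^{-1/2}$, use Theorem 1 with $\ell=\frac12\ln N$ and $\varepsilon=\frac12$.

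Otherwise take $\rho=N\rho_0$ and rescale to $\rho=1$, so that $\gamma^1>\sqrt N$. Let $h_0=\alpha=(\ln N)^{-1/2}$ and $h_n=j(1-\alpha)/N$. The first update moves each $x_n$ by at least $\sqrt N\alpha^2/2$ in the direction of $s_n^1$. While $\mathbf s^1$ repeats, the reading equals the baseline and the preferences do not change. Thus

$$\mathbb E[\mathrm{SNR}(\mathbf s^t)]\le\alpha^2+1/N+tNe^{-\sqrt N\alpha^2},$$

whereas $R_{\max}\ge(1-\alpha)^2$. ∎

## V. A Matching Guarantee for Every Channel

In Sections V-A and V-B, let $\rho=1$ and $\gamma^t=\gamma\le(2N)^{-C_0}$, and put

$$\ell=\ln(1/\gamma),\qquad p=N\ell,\qquad L=p^7,\qquad\delta=p^{-14},\qquad\kappa=p^{-100}.$$

The constant $C_0$ is chosen last. Hence $\ell$ exceeds any absolute constant, and $p^C\gamma^c\le1$ for all the absolute constants that occur. Note that $\|A\|\le1$ and $|\Delta_n|\le|h_n|$.

### A. Expansion of Perturbations

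Let $D_n(\tau)\in(0,1]$ be piecewise continuous on $[\tau_0,\tau_1]$, where $\tau_1=\tau_0+L$. Perturbations of a run will obey the following system in $(w,\mathbf z)\in\mathbb R^2\times\mathbb R^N$, with a forcing term $\mathbf e$:

$$y_n=\langle h_n,w\rangle-|h_n|z_n,\qquad\dot w=\sum_nD_n(y_n+e_n)h_n,\qquad\dot z_n=D_n(y_n+e_n)|h_n|.\tag{6}$$

Its basic property is

$$\frac d{d\tau}\big(|w|^2-|\mathbf z|^2\big)=2\sum_nD_ny_n(y_n+e_n)\ge\sum_nD_n(y_n+e_n)^2-|\mathbf e|^2.\tag{7}$$

We write

$$\lambda_n=|h_n|^2\int_{\tau_0}^{\tau_1}D_n,\qquad\|\mathbf e\|_\tau^2=\int_{\tau_0}^\tau|\mathbf e|^2,\qquad w^*(\tau)=\max_{[\tau_0,\tau]}|w|,$$

and use the star in the same way for other running maxima.

Fix an $N\times2$ matrix $Z_0$ with $\|Z_0\|<1$, and consider the unforced solutions with $\mathbf z(\tau_0)=Z_0w(\tau_0)$. By (7), each nonzero one keeps $|w|>|\mathbf z|$. Hence $w(\tau)=W(\tau)w(\tau_0)$ with $W$ invertible, and $\mathbf z=Z(\tau)w$ with $\|Z\|\le1$. If $\zeta_n^\top$ are the rows of $Z$, then

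$$\dot W=FW,\qquad F=\sum_nD_nh_n(h_n-|h_n|\zeta_n)^\top,\qquad\|F\|\le2,\qquad0\le\operatorname{tr}F\le2.\tag{8}$$

**Proposition 3.** *We have $\det W(\tau_1)\ge(1-\|Z_0\|)^2\prod_n(1+\lambda_n)$.*

*Proof:* First let $Z_0=0$, and omit REs with $h_n=0$. The unforced flow is a limit of products of Euler steps, each involving one RE. Suppose that step $i$ uses RE $n_i$, with direction $q_i=h_{n_i}/|h_{n_i}|$ and weight $\nu_i=|h_{n_i}|^2D_{n_i}\,d\tau$. It computes $\xi_i=\langle q_i,w\rangle-z_{n_i}$, adds $\nu_i\xi_iq_i$ to $w$, and adds $\nu_i\xi_i$ to $z_{n_i}$.

Let $Q$ have rows $q_i^\top$, and put $\Gamma=QQ^\top$, $E_{ik}=\mathbb 1\{n_i=n_k\}$, and $\nu=\operatorname{diag}(\nu_i)$. Let $P$ be the strictly lower triangular part of $\Gamma-E$. Then $\boldsymbol\xi=Qw(\tau_0)+P\nu\boldsymbol\xi$, so $W=I+Q^\top\nu(I-P\nu)^{-1}Q$. Sylvester's identity and $\det(I-P\nu)=1$ give

$$\det W=\det\big(I+(\Gamma-P)\nu\big)=\sum_S\det(\Gamma-P)_{S,S}\prod_{i\in S}\nu_i ,$$

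where $S$ ranges over all sets of steps.

Since $\Gamma-E$ has zero diagonal, the symmetric part of $\Gamma-P$ is $(\Gamma+E)/2\succeq0$. So no principal submatrix has a negative real eigenvalue, and every term is nonnegative. If $S$ uses each RE at most once, the submatrix is upper triangular with unit diagonal. Keeping only these terms yields $\prod_n(1+\sum_{i:n_i=n}\nu_i)$, which tends to $\prod_n(1+\lambda_n)$.

For general $Z_0$, write the unforced flow as $w(\tau_1)=W_0w(\tau_0)+W_1\mathbf z(\tau_0)$. The solution that starts at $(-W_0^{-1}W_1\mathbf z,\mathbf z)$ ends with $w=0$, so (7) gives $\|W_0^{-1}W_1\|\le1$. The claim now follows from $W(\tau_1)=W_0(I+W_0^{-1}W_1Z_0)$. ∎

For $d>0$ and a unit vector $q$, call a solution of (6) *$(d,q)$-tame* if it starts at $(dq,\mathbf 0)$ and satisfies

$$|w|\le1,\qquad|\mathbf z|\le1,\qquad\|\mathbf e\|_\tau\le\kappa w^*(\tau)\qquad\text{on }[\tau_0,\tau_1].$$

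A tame solution and a second bounded solution together limit the expansion.

**Proposition 4.** *Let $\mu=p^{-18}$. Suppose that $(\bar M,\bar{\mathbf z})$ solves (6) with a forcing term of norm at most $\kappa$, and that $|\bar M|\le1$ and $|\bar M|^2-|\bar{\mathbf z}|^2\ge\mu^2$ throughout. If there is also a $(d,q)$-tame solution with $q\perp\bar M(\tau_0)$, then*

$$\sum_n\ln(1+\lambda_n)\le\ln(1/d)+C\ln p .$$

*Proof:* Take $Z_0=\bar{\mathbf z}\bar M^\top/|\bar M|^2$, evaluated at $\tau_0$. Then $1-\|Z_0\|\ge\mu^2/2$, and both solutions start in the plane $\mathbf z=Z_0w$.

Consider any forced solution that starts in this plane, and fix $\tau$. Subtract the unforced solution from this plane that has the same $w(\tau)$. Applying (7) to the difference gives $|\mathbf z(\tau)-Z(\tau)w(\tau)|\le\|\mathbf e\|_\tau$, and so $|\dot w-Fw|\le|\mathbf e|+\|\mathbf e\|_\tau$. With $\kappa_1=2L\kappa$, our two solutions therefore satisfy

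$$\dot{\bar M}=F\bar M+\phi_0,\quad|\phi_0|\le\kappa_1,\qquad\dot w=Fw+\phi,\quad\int_{\tau_0}^\tau|\phi|\le\kappa_1w^*(\tau).$$

Let $\omega=\bar M\wedge w$. Decompose $w=k\bar M+w^\perp$ orthogonally, so that $k(\tau_0)=0$ and $|w^\perp|\le|\omega|/\mu$. Differentiation gives

$$|\dot k|=\frac{\big|\langle Fw^\perp+\phi-k\phi_0,\bar M\rangle+\langle w^\perp,\dot{\bar M}\rangle\big|}{|\bar M|^2}\le\frac{5|\omega|+|\phi|+\kappa_1|w|}{\mu^2}.$$

Thus $w^*\le\mu^{-2}(6L\omega^*+2L\kappa_1w^*)$, which implies $w^*\le12L\mu^{-2}\omega^*$.

Next, $\dot\omega=(\operatorname{tr}F)\omega+\psi$ with $\int_{\tau_0}^\tau|\psi|\le2L\kappa_1w^*(\tau)$. Let $\Omega=\max|\omega|/\det W$. By (8), $\det W$ is nondecreasing, so $\omega^*\le\Omega\det W$. Integration by parts yields

$$\Big|\frac{\omega(\tau)}{\det W(\tau)}-\omega(\tau_0)\Big|\le\int_{\tau_0}^\tau\frac{|\psi|}{\det W}\le(1+2L)\,24L^2\kappa_1\mu^{-2}\,\Omega\le\frac\Omega4 .$$

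Hence $\Omega\le\frac43|\omega(\tau_0)|$, and $1\ge|\omega(\tau_1)|\ge\frac23\mu d\det W(\tau_1)$. Proposition 3 completes the proof. ∎

### B. Effect of the Sampling Noise

Throughout this subsection, assume that $R_0<1/76$. We first show that the noise reaches every direction.

**Proposition 5.** *If $\|\mathbf u^t\|_\infty\le3\delta$, then the conditional covariance $\Sigma$ of $\mathbf G^t$ satisfies $\Sigma\succeq p^{-11}I$.*

*Proof:* At least 19 REs have $|h_n|\ge1/(2N)$. Otherwise, at most 19 channels, including $h_0$, would have total magnitude at least $1/2$, forcing $R_0\ge1/76$. Replacing $h_n$ by $-h_n$ only relabels the phases. We may thus assume that $h_1,\ldots,h_4$ are among these REs and lie in a sector of angle $\pi/6$.

First let $\mathbf u^t=\mathbf 0$. For a unit vector $\mathbf v$, let $\varsigma^2$ be the variance of $\langle\mathbf v,\mathbf G^t\rangle$. Its Fourier coefficient at $s_is_ks_n$, for distinct $i,k,n$, satisfies

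$$|v_iA_{kn}+v_kA_{in}+v_nA_{ik}|\le\varsigma .$$

Divide by $|h_i||h_k||h_n|$ and take the four triples in $\{1,2,3,4\}$. This gives a linear system in the $v_i/|h_i|$. Its matrix is within $3(1-\cos\frac\pi6)<\frac12$ of $\mathbf 1\mathbf 1^\top-I$, whose least singular value is $1$. So $|v_i|\le CN^3\varsigma$ for $i\le4$. The triples $\{1,2,n\}$ then give $|v_n|\le CN^5\varsigma$ for all $n$. Hence $\varsigma^2\ge cN^{-11}\ge2p^{-11}$.

Moving to $\|\mathbf u^t\|_\infty\le3\delta$ changes each entry of $\Sigma$ by $O(N\delta)$, and thus changes $\Sigma$ by $O(p^{-12})$ in norm. ∎

From now on, (6) has the coefficients $D_n=f'(\bar u_n)$ of the run. Let $\mathcal E$ be the event that $\|\mathbf u-\bar{\mathbf u}\|_\infty\le\gamma^{0.4}$ on $[0,3L]$. By Proposition 1, it fails with probability at most $p^C\gamma^{0.2}$.

**Proposition 6.** *There is an absolute constant $C_2$ such that the following holds with $d=\sqrt\gamma\,p^{-C_2}$. Let $\tau_0\le2L$ be a stopping time at the start of a block, with $\|\mathbf u(\tau_0)\|_\infty\le2\delta$. Let the unit vector $q$ be determined by time $\tau_0$. Then a $(d,q)$-tame solution exists with probability at least $1-1/p$.*

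*Proof:* We build many slightly shifted copies of the run, each nearly indistinguishable from the original, and show that most of them stay close to another copy. Put $\varrho=\kappa/L^2$, $k=\lceil p^3L^2/\varrho^2\rceil$, and $\mathbf h_q=(\langle h_n,q\rangle)_n$.

*1) Constructing the copies.* The copies $i=1,\ldots,k$ agree until $\tau_0$, and all use the update (1). Call the next $n_0=\lceil\kappa^2/(64\gamma)\rceil$ blocks the *window*. There each $u_n$ moves by $O(\gamma)$ per block, so $\|\mathbf u\|_\infty\le3\delta$. In the window, copy $i$ multiplies its sampling probabilities by $1+\psi(\mathbf s)$, where

$$\psi(\mathbf s)=\frac{id}{n_0\gamma}\,\mathbf h_q^\top\Sigma^{-1}\big(\mathbf G(\mathbf s)-\boldsymbol\Delta\big)$$

is computed from its own state. Since $\psi$ has mean zero, the probabilities still sum to one. The mean of $\mathbf G$ increases by exactly $id\,\mathbf h_q/(n_0\gamma)$.

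By Proposition 5, we can choose $C_2$ so that $kd\le\sqrt\gamma$ and $|\psi|\le\sqrt\gamma/(kp^2)$. Each window block contributes at most $\max\psi^2$ to the relative entropy. By Pinsker's inequality, every copy is within $1/(kp^2)$ of the true run in total variation (TV).

We couple the samples in each block by the correlated sampling scheme of [12]. Draw independent uniform points in $\{\pm1\}^N\times[0,1]$, and let each copy take the first point below the graph of its probability mass function. Two copies then disagree with probability at most twice the TV distance between their sampling laws.

*2) Comparing two copies.* Fix $i<i'$. Let $[\cdot]$ denote the value in copy $i'$ minus the value in copy $i$, and put $d'=(i'-i)d$. Define

$$w=d'q+\int_{\tau_0}^\tau\sum_nh_n[m_n],\qquad z_n=|h_n|\int_{\tau_0}^\tau[m_n].$$

The corresponding vector in (6) is $\mathbf y=d'\mathbf h_q+A\int[\mathbf m]$. Let $\chi(\tau)$ be the elapsed fraction of the window, and define $\boldsymbol\xi$ by

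$$[\mathbf u]=\mathbf y+\tilde{\mathbf e},\qquad\tilde{\mathbf e}=\boldsymbol\xi-(1-\chi)d'\mathbf h_q.\tag{9}$$

If both copies satisfy $\mathcal E$, then $|\boldsymbol\xi|\le\gamma^{0.39}$.

For a finer bound, stop when $|[\mathbf u]|>\gamma^{1/4}$ or when either copy has $\|\mathbf u\|_\infty>4L$. The latter does not occur on $\mathcal E$. By (3), until the stop, $\boldsymbol\xi$ is within $p^C\gamma$ of the martingale obtained by centering the increments $\gamma[\mathbf G^t]$.

In each block before the stop, the samples disagree with probability at most $p^C\gamma^{1/4}$, and $|[\mathbf G]|\le p^C$ always. If they agree, then $|[\mathbf G]|\le p^C(|[\mathbf u]|+|[\bar r]|)$. Hardy's inequality for running averages bounds $\sum_t[\bar r^t]^2$ by $4\sum_t[\mathrm{SNR}(\mathbf s^t)]^2$, which is at most four times the number of disagreements. The martingale therefore has second moment at most $p^C\gamma^{5/4}$. By Doob's inequality, $|\boldsymbol\xi|\le2\gamma^{0.6}$ until the stop, except with probability $p^C\gamma^{0.05}$.

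Use the finer bound before the stop and the first bound afterwards. With probability at least $1-2/p^2$, all copies satisfy $\mathcal E$ and all pairs satisfy

$$|\boldsymbol\xi(\tau)|\le\gamma^{0.09}\big(d+[\mathbf u]^*(\tau)\big)\qquad\text{on }[\tau_0,\tau_1].\tag{10}$$

We work on this event.

*3) Bounding a pair by its final distance.* By the mean value theorem, $[m_n]=\tilde D_n[u_n]$, where $\tilde D_n$ is a value of $f'$ between the two copies. So $(w,\mathbf z)$ solves (6) with coefficients $\tilde D_n$ and forcing $\tilde{\mathbf e}$. Define the nondecreasing function $S$ by

$$S(\tau)^2=d'^2+\int_{\tau_0}^\tau\sum_n\tilde D_n[u_n]^2 .$$

The Cauchy–Schwarz inequality gives $|w|,|\mathbf z|\le2\sqrt LS$. Then (9) and (10) give $[\mathbf u]^*\le6\sqrt LS$ and

$$\|\tilde{\mathbf e}\|_\tau\le\big(\sqrt{n_0\gamma}+7L\gamma^{0.09}\big)S\le\kappa S/4 .$$

Integrating (7) now yields $S\le2|w|$. In particular, $|w|$, $|\mathbf z|$, and $|[\mathbf u]|$ never exceed $12\sqrt L\,|w(\tau_1)|$.

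*4) Finding close pairs.* Associate with copy $i$ the point $idq+\int_{\tau_0}^{\tau_1}\sum_nh_nm_n$. These points lie in a disk of radius $2L$, and $w(\tau_1)$ is the difference of two of them. Partition the disk into at most $CL^2/\varrho^2$ cells of diameter at most $\varrho$. Except for one copy per cell, every copy $i$ has a partner $i'>i$ with $|w(\tau_1)|\le\varrho$.

For such a pair, let $D_n$ be the coefficients of copy $i$. By (2), $\tilde D_n/D_n=1+O(\sqrt L\varrho+\gamma^{0.4})$. Thus $(w,\mathbf z)$ solves (6) with coefficients $D_n$ and forcing $e_n=\tilde e_n+(\tilde D_n/D_n-1)[u_n]$, where $\|\mathbf e\|_\tau\le\kappa S/2\le\kappa|w|$. Multiplying this solution by $d/d'$ makes it $(d,q)$-tame.

Hence a uniformly chosen copy lacks a tame solution with probability at most $3/p^2$. The TV bound transfers this to the true run. ∎

The direct channel may vanish, in which case the run starts at a stationary point. The next proposition covers this case too.

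**Proposition 7.** *With probability at least $1-2/p$, we have $\|\mathbf u(\tau)\|_\infty\ge\delta$ for some $\tau\le L$.*

*Proof:* The top eigenvalue of $A$ is at least $A_{12}>p^{-2}$. Let $\mathbf v$ be a unit eigenvector for it. Then $|\sum_nv_nh_n|^2\ge\mathbf v^\top A\mathbf v>p^{-2}$. Apply Proposition 6 with $\tau_0=0$ and with $q$ in the direction of $\sum_nv_nh_n$. The tame solution has $|\mathbf y(0)|\le d$ and $\langle\mathbf v,\mathbf y(0)\rangle\ge d/p$.

Suppose that $\mathcal E$ holds and that $\|\mathbf u\|_\infty<\delta$ on $[0,L]$. Then $D_n=1-O(\delta^2)$. From (6), $w^*\le d+L\mathbf y^*+\sqrt L\kappa w^*$, so $w^*\le4L\mathbf y^*$. Also,

$$\dot{\mathbf y}=A\operatorname{diag}(D_n)(\mathbf y+\mathbf e)=A\mathbf y+\boldsymbol\phi,\qquad\int_0^\tau|\boldsymbol\phi|\le p^{-20}\mathbf y^*(\tau).$$

Let $\tilde{\mathbf y}=e^{-\tau/p^2}\mathbf y$ and $Y=\max_{[0,L]}|\tilde{\mathbf y}|$. Integration by parts gives $\int_0^Le^{-\tau/p^2}|\boldsymbol\phi|\le p^{-14}Y$.

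Split $\tilde{\mathbf y}=\tilde{\mathbf y}_++\tilde{\mathbf y}_-$ according to whether the eigenvalues of $A$ exceed $p^{-2}$. Solving forward for $\tilde{\mathbf y}_-$, and backward from $L$ for $\tilde{\mathbf y}_+$, gives

$$|\tilde{\mathbf y}_-|\le d+p^{-14}Y,\qquad|\tilde{\mathbf y}_+|\le2e^{-p^5}+p^{-14}Y .$$

Since $d\ge\gamma\ge e^{-p}$, we get $Y\le2d$ and $|\tilde{\mathbf y}_+(0)|\le3p^{-14}d$. This contradicts $\langle\mathbf v,\mathbf y(0)\rangle\ge d/p$. ∎

### C. Worst-Case Ratio

**Theorem 2 (Achievability).** *For every $B>0$ there is $C_B$ with the following property. On any channel with $N$ REs and strength $\rho$, use a constant rate $\gamma$ with $\rho\gamma\le(2N)^{-C_B}$, and put $\ell=\ln(1/(\rho\gamma))$. Then*

$$\mathbb E[\mathrm{SNR}(\mathbf s^t)]\ge\frac{4\rho}{\ell+C_B\ln(N\ell)}\qquad\text{for all }(\rho\gamma)^{-3/2}\le t\le B(\rho\gamma)^{-2}.$$

*Proof:* Rescale to $\rho=1$. If $R_0\ge5e^{C_1B}/\ell$, Proposition 2 with $t'=1$ gives the result. So assume that $R_0<5e^{C_1B}/\ell$. For large $C_B$, this implies $R_0<1/76$.

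Put $\bar{\mathbf m}=f(\bar{\mathbf u})$, $\bar M=M(\bar{\mathbf m})$, and $\bar z_n=|h_n|\bar m_n$. Let $\tau_0$ be the start of the first block at which $\|\mathbf u\|_\infty\ge\delta$ or $\tau\ge L$. Choose $q\perp\bar M(\tau_0)$. With probability at least $1-4/p$, the event $\mathcal E$ and the conclusions of Propositions 6 and 7 all hold. We work on this event.

The pair $(\bar M,\bar{\mathbf z})$ solves (6) with $\mathbf y=\boldsymbol\Delta(\bar{\mathbf m})$ and $\mathbf y+\mathbf e=\dot{\bar{\mathbf u}}$, so $|\mathbf e|\le\gamma^{0.4}$. Moreover, $|\bar M|^2-|\bar{\mathbf z}|^2=R(\bar{\mathbf m})-\sum_n|h_n|^2$. The equality in (7) therefore gives, for $\tau\le3L$,

$$R(\bar{\mathbf m}(\tau))\ge R_0+2\int_0^\tau\sum_nD_n\dot{\bar u}_n^2-\gamma^{0.3}.\tag{11}$$

Up to $\tau_0\le L$ we have $D_n\ge1/2$, and some $|\bar u_n(\tau_0)|$ is at least $\delta/2$. So for $\tau\ge\tau_0$, the middle term in (11) is at least $\delta^2/(4L)$, and $|\bar M|^2-|\bar{\mathbf z}|^2\ge p^{-36}$. Proposition 4 then yields

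$$\Lambda\triangleq\sum_n\ln(1+\lambda_n)\le\ell/2+C\ln p.\tag{12}$$

We now convert (12) into an SNR bound. Let $E_n=|h_n|^2+2\int_{\tau_0}^{\tau_1}D_n\dot{\bar u}_n^2$. We claim that every RE with $|h_n|\ge p^{-2}$ satisfies

$$E_n\ln(1+\lambda_n)\ge2(1-2/p)^2|h_n|^2.\tag{13}$$

If $|\bar m_n|<1-1/p$ throughout $[\tau_0,\tau_1]$, then $D_n\ge p^{-2}$ and $\lambda_n\ge p$, so (13) holds. Otherwise $\int D_n|\dot{\bar u}_n|\ge1-2/p$, and the Cauchy–Schwarz inequality gives

$$E_n\ge(1-2/p)^2|h_n|^2(1+2/\lambda_n).$$

Then (13) follows from $\ln(1+\lambda)\ge2\lambda/(2+\lambda)$.

The remaining REs have total magnitude at most $1/p$. Applying the Cauchy–Schwarz inequality once more,

$$\Big(|h_0|^2+\sum_nE_n\Big)(2+\Lambda)\ge\Big(\sqrt2\,|h_0|+\sum_n\sqrt{E_n\ln(1+\lambda_n)}\Big)^2\ge2(1-6/p).$$

Let $t'\le\gamma^{-3/2}$ be the block at clock time $3L$. By (11) and $\mathcal E$, we have $R(\mathbf m^{t'})\ge|h_0|^2+\sum_nE_n-2\gamma^{0.3}$. Using (12) and $p\ge\ell$, and allowing for the failure probability $4/p$, we obtain

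$$\mathbb E[R(\mathbf m^{t'})]\ge\frac4{\ell+C\ln p}.$$

Proposition 2 extends this to every $t$ in the stated range. The cost is a factor $1-O_B(1/\ell)$, which is absorbed into $C_B$. ∎

**Theorem 3 (Logarithmic law).** *There is a constant $C$, depending only on $\eta\rho$, such that for all $T\ge(2N)^C$,*

$$\frac1{C\min\{N,\ln T\}}\le\mathcal A(N,T)\le\frac C{\min\{N,\ln T\}} .$$

*Moreover, if $\eta\rho$ is fixed, $N\to\infty$, $\ln T/\ln N\to\infty$, and $\ln T/N\to0$, then*

$$\mathcal A(N,T)=\frac{8+o(1)}{\ln T}.$$

*Proof:* Here $\ell=\frac12\ln T-\ln(\eta\rho)$. Theorem 2 with $B=(\eta\rho)^2$ covers all but $O(T^{3/4})$ blocks, and $R_{\max}\le\rho$. This gives $\mathcal A\ge1/(C\ln T)$, and $\mathcal A\ge(8-o(1))/\ln T$ in the stated limit. Since $R_0\ge\rho/(N+1)$, Proposition 2 also gives $\mathcal A\ge1/(CN)$.

For the first upper bound, apply Theorem 1 with $\varepsilon=1$ and with $\min\{\ell,N/C_\varepsilon\}$ in place of $\ell$. If this value is below $C_\varepsilon$, use $\mathcal A\le1$ instead. In the stated limit, Theorem 1 applies to $\ell$ itself for every fixed $\varepsilon$, which gives the constant $8$. ∎

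**Remark 1.** The logarithmic guarantee is due to the sampling noise. On the channel of Theorem 1 with $\ell$ proportional to $N$, the exact gradient flow keeps $M$ real. By (4), it collects only an $O(1/N)$ fraction of the optimum.

**Remark 2.** The loss is not forced by the absence of CSI. The SNR is a quadratic polynomial in $\mathbf s$, so $1+N+\binom N2$ exact readings determine it and its maximizer.

## VI. Conclusion

This work determines how far the stationarity guarantee of gradient sampling can be strengthened for a one-bit IRS with exact SNR readings. With the rate $\eta/\sqrt T$ and a fixed channel strength, the worst-case fraction of the optimal SNR is $(8+o(1))/\ln T$ for $\ln N\ll\ln T\ll N$. Gradient sampling thus improves on the zero worst-case ratio of one-bit CSM, but admits no constant-factor guarantee. The results are asymptotic, and the required power of $N$ is large. They do not cover the four-phase prototype of [1], or large learning rates tuned to a known channel strength.
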